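\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\textbf{Lower Large Deviations for Rank One Perturbations of Heavy-Tailed Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $A$ be an $n\times n$ real symmetric matrix whose entries on and above the diagonal are i.i.d., symmetric, and regularly varying with index $\alpha$. Let $P=H+\theta vv^T$, where $H$ is $A$ divided by the order of its largest entry if $\alpha<4$, and by $\sqrt n$ if $\alpha\geq4$. In the second case the variance is one, the tail is $O(x^{-4})$, and $\theta>1$. Typically $\lambda_1(P)$ is at least about $\theta$, respectively $\theta+\theta^{-1}$. We ask how likely the noise is to hide the perturbation, by pushing $\lambda_1(P)$ below a fixed smaller level (positive, respectively larger than $2$). For every deterministic unit vector $v$, we find the logarithmic asymptotics of this probability, up to an arbitrarily small change of the level. The answer is an explicit minimum over three parameters, and it depends strongly on $v$. If $v$ is evenly spread over $k$ coordinates, the speed is $k\log n$ for $\alpha<4$ and $\min(k\log n,n)$ for $\alpha\geq4$. In the latter regime the rate becomes the Gaussian one once $k\log n/n$ passes a finite positive threshold.
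\end{abstract}

\section{Introduction}\label{intro}

A random matrix with a low rank perturbation is the basic model of a signal observed in noise, and its largest eigenvalue is the usual evidence that the signal is present. Let $G$ be an $n\times n$ GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it, let $v\in\mathbb S^{n-1}$, and put
\[f(y)=y+y^{-1},\qquad y\geq1.\]
For $t>1$, the largest eigenvalue $\lambda_1(G+tvv^T)$ separates from the bulk and converges to $f(t)$. This is the additive form of the transition found by Baik, Ben Arous and P\'ech\'e \cite{bbp}; see \cite{peche,cdf}. The chance that the outlier falls short of its expected position was computed by Ma\"ida \cite{maida}: for $1<y<t$,
\begin{equation}\label{maida}
\lim_{n\to\infty}\frac1n\log\PP\big(\lambda_1(G+tvv^T)\leq f(y)\big)=-I(t,y),\qquad I(t,y)=\frac12\int_y^t(t-u)(1-u^{-2})\,du.
\end{equation}
(The published formula has a misprint, as noted in \cite{mckenna}. We use the one recorded in \cite{bmmn}, written in the variable $y$.) By rotational invariance, $v$ plays no role in (\ref{maida}).

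Large deviations of extreme eigenvalues have since been obtained for many other ensembles. Without a perturbation, sub-Gaussian entries were treated by Guionnet and Husson \cite{gh} and by Cook, Ducatez and Guionnet \cite{cdg}, and stretched exponential entries by Augeri \cite{augeri}. McKenna \cite{mckenna} considered full rank deformations without outliers, and Boursier and Guionnet \cite{bg} a deformed GOE with an outlier. In all these works the entries have moments of every order.

For polynomial tails, the focus has been on limits in law. If the tail index is $\alpha<4$, the top of the spectrum follows the largest entries and has Fr\'echet fluctuations \cite{sosh,abp}. At $\alpha=4$ a deformed Fr\'echet law appears \cite{d1,han}. Diaconu \cite{d2} added a perturbation $\theta vv^T$ to these models. For $\alpha<4$, on the scale of the largest entry, she showed that the largest eigenvalue converges to the maximum of $\theta$ and a Fr\'echet variable, whatever $v$ is. For $\alpha=4$ and $\theta>1$, the place of $\theta$ is taken by $f(\theta)$ when $v$ is localized, and by a combinatorially defined $F(\theta)$ when $v$ is delocalized.

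Each of these limits has an atom at the left end of its support: asymptotically, large entries can only raise the top eigenvalue. This paper asks how likely they are to lower it, and whether the answer depends on the localization of $v$. To our knowledge, no counterpart of (\ref{maida}) was known for entries with polynomial tails.

\subsection{Results}

Let $A=(a_{ij})_{1\leq i,j\leq n}$ be real symmetric with $(a_{ij})_{i\leq j}$ i.i.d. Assume that $a_{11}\overset d=-a_{11}$ and that $x\mapsto x^\alpha\PP(|a_{11}|>x)$ is slowly varying. There are two regimes:
\begin{itemize}
\item[(I)] $\alpha\in(0,4)$. Put $q=2$ and $H=b_n^{-1}A$, where $b_n=\inf\{x>0:\PP(|a_{11}|\geq x)\leq2n^{-2}\}$.
\item[(II)] $\alpha\geq4$, $\EE[a_{11}^2]=1$, and $\PP(|a_{11}|>x)=O(x^{-4})$. Put $q=\alpha/2$ and $H=n^{-1/2}A$.
\end{itemize}
The tail bound in (II) is automatic for $\alpha>4$, and every entry distribution considered in \cite{d2} falls under (I) or (II). Throughout, $\theta>0$ is fixed, $v=v_n\in\mathbb S^{n-1}$ is an arbitrary deterministic sequence, and
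\[P=H+\theta vv^T.\]
Let $s_j$ be the sum of the $j$ largest squared coordinates of $v$, with $s_0=0$. For integers $l,m\geq0$ with $l+2m\leq n$, set
\begin{equation}\label{cphi}
c_n(l,m)=q(l+m)\log n-m\log m,\qquad
\phi_{l,m}(t,y)=\frac{s_{l+2m}-s_l}{t+y}+\frac{1-s_{l+2m}}{t},
\end{equation}
where $0\log0=0$. The minima below range over such pairs $(l,m)$.

\begin{theorem}\label{th1}
Assume (I). For $0<y<\theta$, let $\Lambda_n(y)=-\log\PP(\lambda_1(P)\leq y)$ and
\[R_n(y)=\min\Big\{c_n(l,m):\ \frac{s_l+s_{l+2m}}2\geq1-\frac y\theta\Big\}.\]
Then for all fixed $0<y_-<y<y_+<\theta$,
\[(1-o(1))R_n(y_+)\leq\Lambda_n(y)\leq(1+o(1))R_n(y_-).\]
\end{theorem}

The formula describes two ways of weakening the perturbation. Suppose $v$ has nonnegative coordinates. A very negative diagonal entry of $H$ effectively deletes one coordinate, and has probability about $n^{-q}$. An off-diagonal entry close to $-y$ has about the same probability. It damps two coordinates of similar size without creating an eigenvalue above $y$. Such entries are less effective, but $m$ of them can be arranged in about $m^m$ ways.

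Use the first device on the $l$ largest coordinates and the second on the next $2m$. This costs $c_n(l,m)$, and reduces the strength of the perturbation from $\theta$ to the solution $t$ of $\theta\phi_{l,m}(t,y)=1$. The constraint in Theorem~\ref{th1} is exactly $\theta\phi_{l,m}(y,y)\leq1$. In regime (II) the large entries may stop at some $t>y$, and leave the rest to a collective deviation of the small ones.

\begin{theorem}\label{th2}
Assume (II) and $\theta>1$. For $1<y<\theta$, let $\Lambda_n(y)=-\log\PP(\lambda_1(P)\leq f(y))$ and
\[R_n(y)=\min\big\{c_n(l,m)+nI(t,y):\ y\leq t\leq\theta,\ \ \theta\phi_{l,m}(t,y)\leq1\big\}.\]
Then for all fixed $1<y_-<y<y_+<\theta$,
\[(1-o(1))R_n(y_+)\leq\Lambda_n(y)\leq(1+o(1))R_n(y_-).\]
\end{theorem}

\textit{Remark:} The levels $y_\pm$ appear because $R_n$ can jump. If one coordinate carries half of the mass of $v$ and the rest is evenly spread, then $R_n$ in regime (I) changes order from $n\log n$ to $\log n$ at $y=\theta/2$. Note also that $\Lambda_n(y)\to\infty$ for every $v$. Hence the function $F$ of \cite{d2} is at least $f$, and the transition point located there in $[1,128/89]$ equals $1$. This last fact is also within reach of the methods of \cite{bvh,han}.

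For the usual families of vectors, the two bounds match. Call $v$ \emph{$k$-flat} if $k$ of its coordinates have modulus $k^{-1/2}$.

\begin{corollary}\label{cor}
In the setting of either theorem, fix $y$ and let $\rho=y/\theta$.
\begin{itemize}
\item[(a)] If $\limsup s_{k-1}<1-\rho<\liminf s_k$ for a fixed $k\geq1$, then $\Lambda_n(y)\sim qk\log n$.
\item[(b)] Let $v$ be $k$-flat, with $k\to\infty$ and $\log k/\log n\to\kappa$. In regime (II), assume also $k\log n=o(n)$. Then
\[\Lambda_n(y)\sim\big(q(1-\rho)-\kappa\min(\rho,1-\rho)\big)\,k\log n.\]
\item[(c)] In regime (II), if $v$ is $k$-flat and $k\log n/n\to\tau\in(0,\infty)$, then
\[\frac{\Lambda_n(y)}n\to\min_{y\leq t\leq\theta}\big\{I(t,y)+\tau J_1(t,y)\big\},\]
where
\[J_\kappa(t,y)=q\Big(1-\frac t\theta\Big)-\Big(q-\frac{(q-\kappa)(t+y)}{2y}\Big)_+\frac{\min(y,\theta-t)}\theta.\]
There is $\tau_c=\tau_c(q,\theta,y)\in(0,\infty)$ such that the limit equals $I(\theta,y)$ if and only if $\tau\geq\tau_c$.
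\item[(d)] In regime (II), if $s_{\lfloor n/\log n\rfloor}\to0$, then $\Lambda_n(y)\sim nI(\theta,y)$.
\end{itemize}
\end{corollary}

Thus for $\alpha<4$, where the limit law does not see $v$, the probability of hiding the perturbation ranges from $n^{-2+o(1)}$ for a coordinate vector to $e^{-\Theta(n\log n)}$ for a constant vector. When $\kappa>0$, the rate in (b) has a kink at $\rho=1/2$. At this point the off-diagonal entries have used up the support of $v$, and diagonal entries start to replace them.

Two observations drive the proofs. The first is that only loops and disjoint edges matter in the graph of large entries. Even after entropy is counted, an edge costs at least $(q-1)\log n$. Since $q\geq2$, two edges at a vertex cost no less than deleting that vertex with a loop. This uses the assumption that diagonal and off-diagonal entries have the same law. It fails for $2<\alpha<4$ on the scale $\sqrt n$, a case not treated here.

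The second observation is that, for small entries, lower tails at speed $n$ are universal provided that one may delete a few rows and columns (Lemma~\ref{comp}). We prove this by combining the Lindeberg method for free energies \cite{ch,chat} with the semidefinite rounding of Nemirovski, Roos and Terlaky \cite{nrt}. A related combination was used by Montanari and Sen \cite{ms} for typical values of semidefinite programs. Passing from a bound on the cube to a bound on a large submatrix is familiar from \cite{llv}. Conditioning on and resampling the large entries are standard tools; see \cite{d1,han}.

Section~\ref{graph} studies the large entries in both regimes, and Section~\ref{heavy} proves Theorem~\ref{th1}. Section~\ref{gauss} contains the Gaussian estimates and the comparison lemma. Sections~\ref{light} and \ref{explicit} prove Theorem~\ref{th2} and Corollary~\ref{cor}.

\section{Large Entries, Loops and Matchings}\label{graph}

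Conjugation by a signed permutation preserves the law of $H=(h_{ij})$, so we assume $v_1\geq\dots\geq v_n\geq0$. For $V\subset[n]=\{1,\dots,n\}$, write $w(V)=\sum_{i\in V}v_i^2$, let $\Pi_V$ be the coordinate projection, and let $M_V$ be the principal submatrix of $M$ indexed by $V$. Symmetric matrices are ordered as quadratic forms.

Put $x=y$ in regime (I), $x=f(y)$ in regime (II), and $R_\pm=R_n(y_\pm)$. From now on, ``lower bound'' and ``upper bound'' refer to $\PP(\lambda_1(P)\leq x)$. The parameter $\eta\in(0,1/10)$ is fixed and sufficiently small, and $n$ is large given $\eta$. The constants $c,C>0$ may depend on all fixed parameters, but not on $n$ or $v$.

We record some elementary facts. Since $c_n(l,m)\geq(l+m)\log n$, and $l=m=0$ forces $t=\theta$,
\begin{equation}\label{sizes}
R_\pm\geq\log n,\qquad R_\pm\leq2n\log n\ \text{ in (I)},\qquad R_\pm\leq Cn\ \text{ in (II)}.
\end{equation}
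Concavity of $j\mapsto s_j$ gives $s_{l+2m}-s_{l+m}\leq(s_{l+2m}-s_l)/2$, and therefore
\begin{equation}\label{concave}
\phi_{l+m,0}(t,y)\leq\phi_{l,m}(t,y)\quad\text{for }t\geq y.
\end{equation}
Directly from (\ref{cphi}),
\begin{equation}\label{mono}
t\mapsto(t+y)\phi_{l,m}(t,y)\ \text{ is nonincreasing on }(0,\infty).
\end{equation}
Finally, for a symmetric matrix $Q$, a vector $u$, and $z>\lambda_1(Q)$,
\begin{equation}\label{secular}
\lambda_1(Q+\theta uu^T)\geq z\iff\theta u^T(z-Q)^{-1}u\geq1.
\end{equation}

\subsection{Truncation}

By regular variation and symmetry, for fixed $0<a<b$ and $s>-1/2$,
\begin{equation}\label{tails}
\begin{gathered}
\PP(-b\leq h_{11}\leq-a)=n^{-q+o(1)},\qquad \PP(|h_{11}|>a)=O(n^{-2}),\\
\PP(|h_{11}|>n^s)=n^{-q-\alpha s+o(1)}.
\end{gathered}
\end{equation}
Let $\delta=\eta/(\alpha+4)$ and decompose
\[H=S+B,\qquad B=(h_{ij}\chi_{|h_{ij}|>n^{-\delta}}).\]
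The nonzero entries of $B$ form a random graph $\Gamma$ on $[n]$. Each edge, loops included, is present independently with probability $p\leq n^{\eta-q}$. The probability that some row of $B$ has two nonzero entries is at most $n^3p^2=o(1)$. Together with (\ref{tails}), this gives
\begin{equation}\label{quiet}
\PP\big(\max_{i,j}|h_{ij}|\leq\eta,\ \|B\|\leq\eta\big)\geq c.
\end{equation}

Given $B$, the entries of $S$ on and above the diagonal are independent. They vanish on $\Gamma$, and elsewhere have the law of $h_{11}$ conditioned on $|h_{11}|\leq n^{-\delta}$. This law is symmetric, and its variance $\sigma^2$ satisfies
\begin{equation}\label{var}
\sigma^2\leq n^{-1-c}\ \text{ in (I)},\qquad 1-Cn^{2\delta-1}\leq n\sigma^2\leq1\ \text{ in (II)}.
\end{equation}
For the first bound, use $\sigma^2\leq2\EE|h_{11}|^s=n^{-2s/\alpha+o(1)}$ with $\alpha/2<s<\min(\alpha,2)$. The second follows by integrating the tail. If $u$ is a nonzero vector determined by $B$ with $\|u\|\leq1$, Bernstein's inequality gives, for fixed $a>0$,
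\begin{equation}\label{bern}
\PP(u^TSu\leq-a\mid B)\leq\exp\big(-c\min(\sigma^{-2},n^\delta\|u\|_\infty^{-2})\big).
\end{equation}

\subsection{Planting}\label{planting}

In this subsection $(l,m,t)$ attains the minimum defining $R_-$, where $t=y_-$ in regime (I). Fix $\epsilon>0$ with $y_-+3\epsilon<y$, and take $\eta$ small given $\epsilon$.

Given a set $L$ and a matching $\M$ avoiding $L$, let $Q_\M$ be the symmetric matrix with diagonal entries $-1/\eta$ on $L$, entries $-y_-$ on the edges of $\M$, and zeros elsewhere. Put $D_\M=Q_\M+\theta vv^T$.

\begin{lemma}\label{family}
There are a set $L\subset[l+2m]$ and a nonempty family $\F$ of matchings in $[l+2m]\setminus L$, all with the same number $m'$ of edges, such that
\begin{equation}\label{count}
|\F|\,n^{-q(|L|+m')}\geq e^{-(1+4q\eta)c_n(l,m)}
\end{equation}
and $\lambda_1(D_\M)\leq t+\epsilon$, $\lambda_2(D_\M)\leq y_-$ for every $\M\in\F$.
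\end{lemma}

\begin{proof}
If $m<\eta^{-2}$, take $L=[l+m]$ and let $\F$ consist of the empty matching. Then (\ref{count}) holds because $\log m=o(\log n)$ when $m\geq1$.

Otherwise, let $b=\lfloor\eta^2m\rfloor$ and let $m'$ be the largest multiple of $b$ not exceeding $(1-\eta)m$. Thus $m'\geq(1-2\eta)m$. Put $L=[l+2(m-m')]$ and cut the next $2m'$ indices into consecutive blocks of length $2b$. Let $\F$ consist of the perfect matchings of these indices whose edges stay inside blocks. Then $|L|+m'\leq l+m+2\eta m$ and
\[\log|\F|\geq\frac{m'}b\log b!\geq m\log m-2\eta m\log n-Cm,\]
which gives (\ref{count}). For $i<j$ we have $(v_i-v_j)^2\leq v_i^2-v_j^2$, so telescoping over the blocks yields
\[\sum_{\{i,j\}\in\M}(v_i-v_j)^2\leq b\,v_{|L|+1}^2\leq\frac b{2\eta m}\leq\eta.\]

In both cases, interlacing gives $\lambda_2(D_\M)\leq\lambda_1(Q_\M)\leq y_-$. On an edge $\{i,j\}$, the matrix $Q_\M$ has eigenvectors $e_i\pm e_j$ with eigenvalues $\mp y_-$. Using (\ref{concave}) in the first case, and then (\ref{mono}),
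\[v^T(t+\epsilon-Q_\M)^{-1}v\leq\eta+\frac\eta{2\epsilon}+\phi_{l,m}(t+\epsilon,y_-)\leq\eta+\frac\eta{2\epsilon}+\frac{2\theta}{2\theta+\epsilon}\cdot\frac1\theta<\frac1\theta.\]
Now apply (\ref{secular}).
\end{proof}

\begin{lemma}\label{plant}
Suppose that for every $\M\in\F$ there is a deterministic set $E\subset[n]$ with $|E|\leq k$ such that
\begin{equation}\label{omega}
\PP\big(\max_{i,j}|h_{ij}|\leq\eta,\ \lambda_1(H+D_\M-n^3\Pi_E)\leq x-3\eta\big)\geq\pi_n.
\end{equation}
Then $\PP(\lambda_1(P)\leq x)\geq\pi_n\,n^{-Ck}e^{-(1+5q\eta)c_n(l,m)}$.
\end{lemma}

\begin{proof}
Let $Q=Q_\M-n^3\Pi_E$. Form $H'\overset d=H$ by independently resampling the entries of $H$ at the positions where $Q$ is nonzero. Require each new off-diagonal entry to be within $\eta$ of $-y_-$, and each new diagonal entry to be at most $Q_{ii}$. This requirement is independent of $H$, and by (\ref{tails}) it has probability at least $n^{-(q+o(1))(|L|+m')-Ck}$.

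If it holds together with the event in (\ref{omega}), then $H'\leq H+Q+3\eta$, so $\lambda_1(H'+\theta vv^T)\leq x$. Moreover, the off-diagonal entries of $H'$ of modulus larger than $\eta$ are exactly those in $\M$. Different matchings therefore produce disjoint sets of matrices. Sum over $\F$ and use (\ref{count}).
\end{proof}

\subsection{Pruning}\label{pruning}

Let $r=R_+/\log n$ and $j=\lfloor\eta r\rfloor$. Let $N$ be the number of edges of $\Gamma$, loops included. Here $l$ and $m$ will be functions of $\Gamma$.

\begin{lemma}\label{prune}
One can assign to $\Gamma$ a partition $[n]=Z\cup L\cup T\cup U$ with the following properties:
\begin{itemize}
\item[(i)] $w(Z)\leq\eta$ and $[j]\subset Z\cup L$;
\item[(ii)] the edges of $\Gamma$ inside $V=T\cup U$ form a perfect matching of $T$, without loops;
\item[(iii)] with $l=|L|$ and $m=|T|/2$, we have $\EE[e^{(1-4\eta)c_n(l,m)}\chi_{N\leq3n}]\leq2e^{q\eta R_+}$.
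\end{itemize}
Moreover, $|Z\cup L|\leq j+N$.
\end{lemma}

\begin{proof}
Let $k\in\{0,\dots,n\}$ be the largest integer such that $[k]$ contains at least $\eta k$ edges of $\Gamma$, loops included. Suppose $[k]$ contains $l_0$ loops and $m_0$ other edges.

Let $Z$ be the set of larger endpoints of the edges not contained in $[k]$. By maximality of $k$, we have $|Z\cap[i]|\leq\eta i$ for every $i$. With $v_{n+1}=0$, summation by parts gives
\[w(Z)=\sum_i(v_i^2-v_{i+1}^2)|Z\cap[i]|\leq\eta.\]
Remove $Z$. Next remove $[j]\setminus Z$ and the looped vertices of $[k]$, and place them in $L$. As long as the remaining graph has a vertex of degree at least two, move the smallest such vertex to $L$. What is left is a matching, with vertex set $T$, and a set $U$ of isolated vertices. This gives (i), (ii), and the last assertion.

Each move of the last kind destroys at least two edges, so $l\leq j+l_0+(m_0-m)/2$. Extend $c_n$ to all pairs by the formula in (\ref{cphi}). If $m_0\leq3n$, then
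\[m_0\log m_0-m\log m\leq(m_0-m)\log n+3m_0.\]
Since $q\geq2$, it follows that
\begin{equation}\label{cost}
c_n(l,m)\leq c_n(l_0,m_0)+3m_0+qj\log n,\qquad c_n(l_0,m_0)\geq(l_0+m_0)\log(n/3).
\end{equation}

We have $k\leq K:=(l_0+m_0)/\eta$. Hence the probability of a given value of $(l_0,m_0)$ with $m_0\leq3n$ is at most
\[2^K\,\frac{K^{2m_0}}{m_0!}\,p^{l_0+m_0}\leq e^{4K}m_0^{m_0}n^{(\eta-q)(l_0+m_0)}\leq e^{-(1-2\eta)c_n(l_0,m_0)}.\]
By (\ref{cost}), the expectation in (iii) is at most $n^{qj}\sum_{l_0,m_0\geq0}(n/3)^{-\eta(l_0+m_0)}\leq2e^{q\eta R_+}$.
\end{proof}

Put $N_*=3n$ in regime (I) and $N_*=\lceil n/\sqrt{\log n}\rceil$ in regime (II). By (\ref{sizes}),
\[\PP(N>N_*)\leq(en^2p/N_*)^{N_*}\leq e^{-R_+}.\]
The upper bounds in both theorems reduce to the following estimate, uniformly over $B$ with $N\leq N_*$:
\begin{equation}\label{key}
\PP(\lambda_1(P)\leq x\mid B)\leq e^{c_n(l,m)-R_+}.
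\end{equation}
Indeed, $\min(1,e^a)\leq e^{(1-4\eta)a}$, so (\ref{key}) and Lemma~\ref{prune} give
\[\PP(\lambda_1(P)\leq x)\leq e^{-R_+}+2e^{-(1-4\eta-q\eta)R_+},\]
and $\eta$ is arbitrarily small.

If $\theta\phi_{l,m}(y_+,y_+)\leq1$, then $c_n(l,m)\geq R_+$ and (\ref{key}) is trivial. In proving (\ref{key}) we may therefore assume
\begin{equation}\label{short}
\theta\phi_{l,m}(y_+,y_+)>1.
\end{equation}
Since $w(V)\geq1-s_l-\eta$ and $w(U)\geq1-s_{l+2m}-\eta$, every $z>0$ satisfies
\begin{equation}\label{mass}
\frac{w(T)}{z+y_+}+\frac{w(U)}z=\frac{w(V)}{z+y_+}+w(U)\Big(\frac1z-\frac1{z+y_+}\Big)\geq\phi_{l,m}(z,y_+)-\frac\eta z.
\end{equation}
Also, $v_i^2\leq1/(j+1)\leq1/(\eta r)$ for $i\in V$.

Let $V_0$ be obtained from $V$ by deleting the larger endpoint of each edge of the matching. By (\ref{short}) and (\ref{mass}) with $z=y_+$,
\[\theta w(V_0)\geq\theta\big(w(T)/2+w(U)\big)\geq y_+-\theta\eta\geq y_1:=(y+y_+)/2.\]
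Let $u$ be the restriction of $v$ to $V_0$, normalized to have length one. As $B_{V_0}=0$,
\begin{equation}\label{residual}
\lambda_1(P)\geq\lambda_1(S_{V_0}+y_1uu^T),\qquad\|u\|_\infty^2\leq C/r.
\end{equation}

\section{Tail Index $\alpha\in(0,4)$}\label{heavy}

\subsection{Lower Bound}

Use the notation of subsection~\ref{planting}. By (\ref{var}) and the matrix Bernstein inequality, $\|S\|\to0$ in probability. With (\ref{quiet}), this shows that $\max|h_{ij}|\leq\eta$ and $\|H\|\leq2\eta$ hold together with probability at least $c$. On this event,
\[\lambda_1(H+D_\M)\leq y_-+\epsilon+2\eta\leq y-3\eta.\]
Lemma~\ref{plant} with $E=\emptyset$ gives $\PP(\lambda_1(P)\leq y)\geq ce^{-(1+5q\eta)R_-}$. This suffices because $R_-\to\infty$.

\subsection{Upper Bound}

By (\ref{residual}), the event $\lambda_1(P)\leq y$ forces $u^TS_{V_0}u\leq-(y_1-y)$. By (\ref{var}) and (\ref{bern}), its conditional probability is at most $\exp(-c\min(n^{1+c},n^\delta r))$. This is smaller than $e^{-R_+}$, since $R_+=r\log n\leq2n\log n$. Hence (\ref{key}) holds, and Theorem~\ref{th1} is proved.

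\section{Comparison with the Gaussian Model}\label{gauss}

\subsection{Deformations of Rank $o(n)$}

Here $G$ is a GOE matrix of size $d=n-o(n)$, still with variances $1/n$ and $2/n$. The probability in (\ref{maida}) is monotone in $t$ and $y$, and $I$ is continuous. Hence (\ref{maida}) is unaffected by this change of size, or by $o(1)$ changes of the parameters. The next lemma concerns arbitrary sequences, so its estimates are uniform over any family that satisfies the hypotheses uniformly.

\begin{lemma}\label{goe}
Let $D$ be deterministic and symmetric, of rank $o(n)$. Let $y>1$ be fixed and let $t=t_n\geq y$ be bounded.
\begin{itemize}
\item[(a)] If $\lambda_1(D)\geq t$, then $\PP(\lambda_1(G+D)\leq f(y)+o(1))\leq e^{-nI(t,y)+o(n)}$.
\item[(b)] If the number of eigenvalues of $D$ above a fixed $y'>y$ tends to infinity, then
\[n^{-1}\log\PP(\lambda_1(G+D)\leq f(y)+o(1))\to-\infty.\]
\item[(c)] If $\lambda_1(D)\leq t$ and $\lambda_2(D)\leq y'$ for a fixed $y'\in(0,y)$, then
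\[\PP(\lambda_1(G+D)\leq f(y))\geq e^{-nI(t,y)-o(n)}.\]
\end{itemize}
\end{lemma}

\begin{proof}
By orthogonal invariance, take $D$ diagonal with nonincreasing entries.

(a) Restrict to the first coordinate and the kernel of $D$, and apply (\ref{maida}).

(b) Fix $k$. Restrict to the first $k$ coordinates and the kernel, and lower the $k$ remaining nonzero entries of $D$ to $y'$. The average of the top $k$ eigenvalues of the resulting matrix is at most $\lambda_1(G+D)$, and it converges in probability to $f(y')>f(y)$ \cite{cdf}. This average is $k^{-1/2}$-Lipschitz in the Frobenius norm. Gaussian concentration therefore bounds the probability by $e^{-ckn}$ for large $n$, with $c$ independent of $k$.

(c) We have $D\leq te_1e_1^T+y'\Pi_E$ for a set $E\not\ni1$ of size $o(n)$. Put $M=G_{E^c}+te_1e_1^T$ and $x=f(y)$. Fix $z\in(1,y)$ and $a=(y-y')/3$. Consider the event
\[\lambda_1(M)\leq f(z),\qquad n^{-1}\tr(x-M)^{-1}\leq y^{-1}+a.\]
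The first condition has probability $e^{-nI(t,z)+o(n)}$. When it holds, the trace in the second is the linear statistic of the bounded Lipschitz function $s\mapsto(x-\min(s,f(z)))^{-1}$. The semicircle integral of this function is $1/y$, and Gaussian concentration of the statistic holds at speed $n^2$. So the whole event also has probability $e^{-nI(t,z)+o(n)}$.

Let $X$ be the $E^c\times E$ block of $G$. Given such an $M$, the Chevet--Gordon inequality yields
\[\EE\big[\|(x-M)^{-1/2}X\|\,\big|\,M\big]\leq\Big(\frac{\tr(x-M)^{-1}}n\Big)^{1/2}+\Big(\frac{|E|}{n(x-f(z))}\Big)^{1/2}.\]
This norm concentrates, and $\|G_E\|\to0$ in probability. Thus, with conditional probability tending to one, the Schur complement satisfies
\[x-y'-G_E-X^T(x-M)^{-1}X\geq y-y'-2a>0,\]
which implies $\lambda_1(G+D)\leq x$. Finally, let $z\uparrow y$.
\end{proof}

\subsection{Replacement after Deleting Few Coordinates}

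For a symmetric $d\times d$ matrix $M$, let
\[\Phi(M)=\max_{\xi\in[-1,1]^d}\xi^TM\xi\geq0.\]
Then $\Phi(M)=0$ exactly when $\lambda_1(M)\leq0$. The following stable version of this fact comes from \cite{nrt}; we include the short argument.

\begin{lemma}\label{round}
There is a diagonal matrix $\Delta\geq0$ with $M\leq\Delta$ and $\tr\Delta\leq2\log(4d)\,\Phi(M)$.
\end{lemma}

\begin{proof}
By semidefinite duality, the least possible $\tr\Delta$ equals the maximum of $\tr(MY)$ over $Y\geq0$ with all $Y_{ii}\leq1$. Write a maximizer as $Y=WW^T$, where $W$ is chosen so that $W^TMW$ is diagonal. For every sign vector $\zeta$, the vector $\xi=W\zeta$ satisfies $\xi^TM\xi=\tr(MY)$. The rows of $W$ have length at most one, so by Hoeffding's inequality some $\zeta$ gives $\|\xi\|_\infty^2\leq2\log(4d)$.
\end{proof}

Call a random symmetric matrix $X$ of size $d\in[n/2,n]$ \emph{regular} if:
\begin{itemize}
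\item its entries on and above the diagonal are independent and centered, with variances at most $2/n$;
\item each entry is either Gaussian or bounded in modulus by $n^{-\delta}$;
\item $\sum_{i\leq j}|\EE X_{ij}^2-1/n|\leq n^{1-\delta}$.
\end{itemize}
The GOE is regular. In regime (II), by (\ref{var}), so is every principal submatrix of $S$ of size at least $n/2$, conditionally on any $B$ with $N\leq N_*$. Put $\gamma=\delta/30$.

\begin{lemma}\label{comp}
Let $X,X'$ be regular of size $d$, let $D$ be any deterministic symmetric matrix, and let $z\in\mathbb R$. If $n\geq n_0(\delta)$, there is a deterministic set $V'\subset[d]$ with $d-|V'|\leq n^{1-3\gamma}$ such that
\[\PP(\lambda_1(X+D)\leq z)\leq e^{n^{1-\gamma}}\,\PP\big(\lambda_1((X'+D)_{V'})\leq z+n^{-\gamma}\big)+e^{-n^{1+\gamma}}.\]
\end{lemma}

\begin{proof}
Replacing $D$ by $D-z$, assume $z=0$. Take $X,X'$ independent, and put $\beta=n^{9\gamma}$, $\mu=n^{7\gamma}$. Cut $[-1,1]^d$ into closed cubes $K$ of side $n^{-3}$, and choose $\xi_K\in K$, with $\xi_K=0$ whenever $0\in K$. Define
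\[\Psi(X)=\frac1\beta\log\sum_K\exp\Big(\beta\,\xi_K^TX\xi_K+\beta\max_{\xi\in K}\xi^TD\xi\Big).\]
Then $\Psi\geq0$. There are at most $e^{4n\log n}$ cubes, so if $\max|X_{ij}|\leq n$,
\begin{equation}\label{smooth}
\Phi(X+D)-2\leq\Psi(X)\leq\Phi(X+D)+2+4\beta^{-1}n\log n.
\end{equation}
For a regular matrix, the condition on the entries fails with probability at most $e^{-n^2}$.

View $\Psi$ as a function of one entry $s=X_{ij}=X_{ji}$, with the others fixed. Its derivatives are scaled cumulants of a variable bounded by $2$. Thus $|\Psi'|\leq2$ and $|\Psi^{(k)}|\leq C\beta^{k-1}$ for $k\leq3$. Consequently $g=e^{-\mu\Psi}$ satisfies $|g^{(k)}(s)|\leq C\beta^ke^{2\mu|s|}g(0)$. Regularity gives $\EE[|X_{ij}|^3e^{2\mu|X_{ij}|}]\leq Cn^{-1-\delta}$, so Taylor's formula yields
\[\frac{\EE g(X_{ij})}{g(0)}=1+\frac{g''(0)}{2g(0)}\EE X_{ij}^2+O(\beta^3n^{-1-\delta})=1+o(1).\]
The same holds for $X'_{ij}$. Uniformly in the other entries, therefore,
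\[\EE g(X_{ij})\leq\exp\big(C\beta^2|\EE X_{ij}^2-\EE (X'_{ij})^2|+C\beta^3n^{-1-\delta}\big)\,\EE g(X'_{ij}).\]
Replacing the entries one at a time gives $\EE e^{-\mu\Psi(X)}\leq e^{Cn^{1-3\gamma}}\EE e^{-\mu\Psi(X')}$. Combining this with (\ref{smooth}) and $\Psi\geq0$,
\[\PP(\lambda_1(X+D)\leq0)\leq e^{-n^2}+e^{Cn^{1-2\gamma}\log n}\Big(\PP\big(\Phi(X'+D)\leq n^{1-5\gamma}\big)+2e^{-n^{1+2\gamma}/2}\Big).\]

On the event in the last probability, Lemma~\ref{round} gives $X'+D\leq\Delta$ with $\tr\Delta\leq n^{1-4\gamma}$. At most $n^{1-3\gamma}$ indices have $\Delta_{ii}>n^{-\gamma}$, and deleting them leaves a matrix with largest eigenvalue at most $n^{-\gamma}$. There are at most $(n+1)^{n^{1-3\gamma}}$ possible sets of deleted indices. A union bound completes the proof.
\end{proof}

\section{Tail Index $\alpha\geq4$}\label{light}

\subsection{Lower Bound}

Use the notation of subsection~\ref{planting}. By (\ref{sizes}), $l+m=O(n/\log n)$, so $D=D_\M$ has rank $o(n)$. We verify the hypothesis of Lemma~\ref{plant}, uniformly in $\M\in\F$.

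\underline{Case 1:} $t\leq y_-+\epsilon$. Here $\lambda_1(D)\leq y_-+2\epsilon$. Let $\tilde G$ be a Gaussian matrix with the same mean and covariance as the unconditioned matrix $S$. We use the spectrum universality theorem of Brailovskaya and van Handel \cite{bvh}. For independent centered entries bounded by $n^{-\delta}$ and of variance at most $1/n$, it states that the spectra of $S+D$ and $\tilde G+D$ are within Hausdorff distance
\[C(n^{-1/2}s^{1/2}+n^{-\delta/3}s^{2/3}+n^{-\delta}s)\]
with probability at least $1-ne^{-s}$, for every $s\geq0$ and every deterministic symmetric $D$. We take $s=2\log n$.

Let $z=y_-+3\epsilon$ and let $g$ be a standard Gaussian vector. By Jensen's inequality and then the Sudakov--Fernique inequality,
\begin{align*}
\EE\lambda_1(\tilde G+D)\leq\EE\lambda_1(G+D)&\leq\EE\max_{\|\xi\|=1}\big(2n^{-1/2}g^T\xi+\xi^TD\xi\big)\\
&\leq z+n^{-1}\tr(z-D)^{-1}=f(z)+o(1).
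\end{align*}
With Gaussian concentration, this shows that $\lambda_1(S+D)\leq f(z)+\eta$ with probability tending to one. For small $\eta$ we have $f(z)+2\eta\leq x-3\eta$. By (\ref{quiet}), condition (\ref{omega}) then holds with $E=\emptyset$ and $\pi_n=c$. Hence $\Lambda_n(y)\leq(1+5q\eta)R_-+C$.

\underline{Case 2:} $t>y_-+\epsilon$. Now $R_-\geq nI(y_-+\epsilon,y_-)$, so errors of size $o(n)$ are negligible. Put $z=y_-+\epsilon$. By Lemma~\ref{goe}(c),
\[\PP(\lambda_1(G+D)\leq f(z))\geq e^{-nI(t+\epsilon,z)-o(n)}.\]
Apply Lemma~\ref{comp} with $X=G$ and with $X'$ distributed as $H$ given $B=0$. Since $\PP(B=0)\geq(1-p)^{n^2}=e^{-o(n)}$, we obtain a set $E$ with $|E|\leq n^{1-3\gamma}$ such that
\[\PP\big(B=0,\ \lambda_1((H+D)_{E^c})\leq f(z)+n^{-\gamma}\big)\geq e^{-nI(t+\epsilon,z)-o(n)}.\]
On this event $\max|h_{ij}|\leq n^{-\delta}$ and $\|H+D\|\leq n$. Completing the square in the coordinates of $E$ gives
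\[\lambda_1(H+D-n^3\Pi_E)\leq f(z)+n^{-\gamma}+\frac{n^2}{n^3-n}\leq x-3\eta.\]
Lemma~\ref{plant} now yields
\[\Lambda_n(y)\leq(1+5q\eta)c_n(l,m)+nI(t+\epsilon,y_-+\epsilon)+o(n).\]
Since $y_->1$, the integral in (\ref{maida}) shows that $I(t+\epsilon,y_-+\epsilon)\leq(1+C_0\epsilon)I(t,y_-)$, where $C_0$ depends only on $y_-$.

In both cases, $\Lambda_n(y)\leq(1+5q\eta+C_0\epsilon+o(1))R_-$. Letting $\eta\to0$ and then $\epsilon\to0$ proves the lower bound.

\subsection{Upper Bound: Small Speeds}

Return to the notation of subsection~\ref{pruning}. It remains to prove (\ref{key}) under (\ref{short}). Probabilities are now conditional on $B$, with $N\leq N_*$. Both $V$ and $V_0$ have size $n-o(n)$.

Suppose first that $r\leq n^{1-2\gamma}$. The vector $u$ in (\ref{residual}) may then be too localized for Lemma~\ref{comp}, whose deletion could remove it altogether. We trade its localized part for a delocalized random vector.

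Split $V_0$ into $K=\{i\in V_0:u_i^2>n^{\gamma-1}\}$ and $K'=V_0\setminus K$, so that $|K|\leq n^{1-\gamma}$. Write $u=(u',u'')$ accordingly. Let $X$ be the $K'\times K$ block of $S$, and put
\[\zeta=Xu',\qquad g=u''+\zeta/y,\qquad\nu=\|u''\|^2+\|u'\|^2/y^2\in[y^{-2},1].\]
Fix $a>0$ with $3a\leq1-y/y_1$ and $2a<y^{-2}$.

If $\lambda_1(P)\leq x$, then $x-S_{V_0}\geq y_1uu^T$. Hence $2u^T\xi-\xi^T(x-S_{V_0})\xi\leq1/y_1$ for every $\xi$. Take $\xi=(u'/y,\omega)$. Since $(2/y-x/y^2)\|u'\|^2=(1-\nu)/y$, we obtain
\[2g^T\omega-\omega^T(x-S_{K'})\omega\leq\frac{\nu-3a}y-\frac{(u')^TS_Ku'}{y^2}\qquad\text{for all }\omega\in\mathbb R^{K'}.\]
By (\ref{bern}), $(u')^TS_Ku'\geq-a$ outside an event of probability $\exp(-c\min(n,n^\delta r))$. The right side is then at most $(\nu-2a)/y$. Optimizing over multiples of $\omega$ gives
\begin{equation}\label{newspike}
\lambda_1\Big(S_{K'}+\frac y{\nu-2a}\,gg^T\Big)\leq x.
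\end{equation}

The coordinates of $\zeta$ are i.i.d.\ and symmetric, with variance $\sigma^2\|u'\|^2$. Since $\EE|a_{11}|^3<\infty$, Rosenthal's inequality gives $\EE|\sqrt n\,\zeta_i|^3\leq C$. Therefore the independent variables $Y_i=g_i^2\chi_{\zeta_i^2\leq n^{\gamma-1}}$ satisfy
\[0\leq Y_i\leq4n^{\gamma-1},\qquad\sum_{i\in K'}\EE Y_i=\nu+o(1).\]
By Bernstein's inequality, $\sum_iY_i\geq\nu-a/2$ outside an event of probability $e^{-cn^{1-\gamma}}$. In that case $g$ keeps squared length at least $\nu-a$ after the deletion of any $n^{1-3\gamma}$ coordinates. The perturbation in (\ref{newspike}) then keeps strength at least
\[y\,\frac{\nu-a}{\nu-2a}\geq y(1+a).\]
As $S_{K'}$ is independent of $g$, Lemmas~\ref{comp} and \ref{goe}(a) show that (\ref{newspike}) has probability at most $e^{-cn}$ given any such $g$. Altogether,
\[\PP(\lambda_1(P)\leq x\mid B)\leq3\exp\big(-c\min(n^{1-\gamma},n^\delta r)\big)\leq e^{-r\log n}=e^{-R_+},\]
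which gives (\ref{key}).

\subsection{Upper Bound: Large Speeds}

Now suppose $r>n^{1-2\gamma}$. By (\ref{short}) and $\theta\phi_{l,m}(\theta,y_+)\leq1$, there is $t\in(y_+,\theta]$ with $\theta\phi_{l,m}(t,y_+)=1$. The definition of $R_+$ gives $R_+\leq c_n(l,m)+nI(t,y_+)$. So (\ref{key}) follows from
\begin{equation}\label{goal}
\PP(\lambda_1(P)\leq x\mid B)\leq e^{-nI(t,y_+)}.
\end{equation}

Let $D=B+\theta vv^T$. This matrix and its principal submatrices have rank at most $2N_*+1=o(n)$. Lemma~\ref{comp}, applied to $P_V=S_V+D_V$, gives $V'\subset V$ with $|V\setminus V'|\leq n^{1-3\gamma}$ and
\begin{equation}\label{togoe}
\PP(\lambda_1(P)\leq x\mid B)\leq e^{n^{1-\gamma}}\,\PP\big(\lambda_1(G_{V'}+D_{V'})\leq x+n^{-\gamma}\big)+e^{-n^{1+\gamma}},
\end{equation}
where the probability on the right is over $G$ only.

Call an edge of the matching on $T$ \emph{excessive} if its entry has modulus larger than $y_+$. If there are more than $2n^{1-3\gamma}$ excessive edges, at least $n^{1-3\gamma}$ of them lie in $V'$. Then $D_{V'}\geq B_{V'}$ has that many eigenvalues above $y_+$, and Lemma~\ref{goe}(b) gives (\ref{goal}).

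Otherwise, delete from $V'$ the endpoints of all excessive edges. This preserves (\ref{togoe}). We now have
\[w(V\setminus V')\leq\frac{5n^{1-3\gamma}}{\eta r}\leq\eta,\qquad D_{V'}\geq(-y_+\Pi_T+\theta vv^T)_{V'}.\]
Let $z=t-4\theta^2\eta$, which exceeds $y$ for small $\eta$. By (\ref{mass}) and (\ref{mono}),
\[\frac{w(T\cap V')}{z+y_+}+\frac{w(U\cap V')}z\geq\phi_{l,m}(z,y_+)-2\eta\geq\frac1\theta\Big(1+\frac{4\theta^2\eta}{2\theta}\Big)-2\eta=\frac1\theta.\]
Thus $\lambda_1(D_{V'})\geq z$ by (\ref{secular}). Lemma~\ref{goe}(a) bounds the right side of (\ref{togoe}) by $e^{-nI(z,y)+o(n)}$.

For all $t\in[y_+,\theta]$ we have $I(t,y)-I(t,y_+)\geq I(y_+,y)>0$. By uniform continuity, for small $\eta$,
\[I(z,y)\geq I(t,y_+)+\tfrac12I(y_+,y).\]
This proves (\ref{goal}) and completes the proof of Theorem~\ref{th2}.

\section{Explicit Rates}\label{explicit}

We prove Corollary~\ref{cor}. In each part it suffices to find the asymptotics of $R_n$ at levels near $y$, because the resulting constants are positive and continuous in the level.

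(a) The choice $(l,m,t)=(k,0,y)$ gives $R_n(y)\leq qk\log n$. By (\ref{concave}), every competitor satisfies $s_{l+m}\geq1-t/\theta$. If $l+m<k$, this forces $t\geq y+c$, which is impossible in regime (I) and costs at least $cn$ in regime (II). If $l+m\geq k$, then $c_n(l,m)\geq qk\log n-k\log k$, since $c_n$ increases in both arguments.

(b), (c) Let $v$ be $k$-flat, and put $a=s_l$, $b=s_{l+2m}-s_l$. Then $l\geq ak$ and $m\geq bk/2$, and the constraint reads
\[a+\frac{yb}{t+y}\geq1-\frac t\theta,\qquad a,b\geq0,\qquad a+b\leq1.\]
Conversely, any such real pair $(a,b)$ yields a competitor with $l=ak+O(1)$ and $m=bk/2+O(1)$. For $m\leq k$ we have $m\log m=m\log k+O(k)$. So, uniformly in $t$, the least value of $c_n(l,m)/(k\log n)$ converges to the minimum of $qa+(q-\kappa)b/2$ over this polygon.

At that minimum the first constraint is tight. With $s=yb/(t+y)$, the objective becomes
\[q\Big(1-\frac t\theta\Big)-s\Big(q-\frac{(q-\kappa)(t+y)}{2y}\Big),\qquad0\leq s\leq\frac{\min(y,\theta-t)}\theta,\]
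whose minimum is $J_\kappa(t,y)$. This gives the limit in (c), where $\kappa=1$. In (b), either $t=y$, or $R_n(y)=o(n)$ forces $t\to y$. It remains to note that $J_\kappa(y,y)=q(1-\rho)-\kappa\min(\rho,1-\rho)$.

The limit in (c) is continuous and nondecreasing in $\tau$, and is at most $\min(I(\theta,y),\tau J_1(y,y))$. It is therefore smaller than $I(\theta,y)$ for small $\tau$. On the other hand, $J_1(t,y)\geq(q-1)(\theta-t)/\theta$ and $\partial_tI(t,y)\leq(\theta-y)/2$. So the minimum is attained at $t=\theta$ once $\tau\geq\theta(\theta-y)/(2q-2)$. This proves the existence of $\tau_c$.

(d) A minimizer has $l+2m=O(n/\log n)$ by (\ref{sizes}). Concavity of $j\mapsto s_j$ then gives $s_{l+2m}\to0$, and the constraint forces $t\to\theta$. Hence $R_n(y)\geq nI(\theta,y)-o(n)$. The choice $(l,m,t)=(0,0,\theta)$ gives the reverse inequality.

\end{document}
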